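# Weight Decay Divides the Adversarial Margin of a CNN by Its Stride

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson and Weiss observed that a CNN trained to separate noisy copies of two images has adversarial examples, although the Bayes-Optimal classifier is robust. They attributed this to suboptimal learning and pointed to regularization and margin maximization as possible remedies. We ask what happens when weight-norm regularization is carried to its *global optimum*. For two random Gaussian images, we prove that every optimal ReLU CNN, of any width, has at most $1.1\,\ell/s$ times the Bayes-Optimal margin. Here $\ell$ is the correlation length of the images and $s$ is the total stride before the last convolution, which may grow polynomially with the image size. For non-overlapping filters we obtain the exact asymptotic ratio $\ell/s$. With $n$ pixels and $L$ convolutional layers, the margin can fall from order $\sqrt n$ to $n^{1/(2L)}$, up to logarithms, even when the same architecture can represent the Bayes-Optimal classifier. The proof shows that an optimal network is nearly linear and passes the image through essentially one channel.

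**Keywords:** Adversarial Examples, Bayes Optimal, CNN, Weight Decay, Stride

## 1. Introduction

Accurate image classifiers can often be fooled by very small changes to their input (Szegedy et al., 2014). On real data it is hard to tell whether the data or the learner is responsible. Richardson and Weiss (2021) separated the two causes by building datasets whose Bayes-Optimal classifier is known to be robust. Their simplest example, the "noisy two-face" data, has one fixed image per class plus Gaussian noise. A CNN with strided convolutions and a fully connected output layer is vulnerable even there.

There are two ways to read this failure. The first is that training stopped short of a robust large-margin solution, which longer training or explicit regularization would reach. Richardson and Weiss suggest this in their discussion, and for a fully connected network on two images the solution of smallest weight norm is indeed robust. The second is that in a CNN the solution of smallest weight norm is itself vulnerable.

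In this paper we prove that the second reading is correct for a typical pair of Gaussian images. We analyze the global optima of deep nonlinear CNNs of arbitrary width, and find that their margin is governed by how much they downsample. For non-overlapping filters, each stride-2 layer halves it. Adding channels does not change this, and neither does an exponentially large training set. Table 1 summarizes the simplest case.

| Classifier | Margin relative to Bayes-Optimal |
|---|---|
| Fully connected network of smallest weight norm | $1$ |
| Wide CNN with smallest product of operator norms | $1$ |
| CNN of smallest weight norm, $3\times3$ filters, regularly spaced strides | $\Theta(1/s)$ |
| CNN of smallest weight norm, non-overlapping filters | $(1+o(1))/s$ |

*Table 1: Two random images with independent pixels and no sensor noise. The total stride is $s$.*

Section 2 describes the setting and states the theorems. Section 3 explains the mechanism, and Section 4 compares it with earlier explanations. The proofs are in the appendix.

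## 2. A Tractable Setting for Analysing Optimally Trained CNNs

### 2.1 Two-image datasets

Images live on an $N\times N$ torus and have $n=N^2$ pixels. An image is *white* if its pixels are independent standard Gaussians. We write $|\cdot|$ for the Euclidean or Frobenius norm.

Let $\kappa$ be a nonnegative $b\times b$ blur filter with $|\kappa|=1$. We call $\ell=|\kappa|_1\in[1,b]$ its *correlation length*. A box filter has $\ell=b$, and $b=1$ means no blur. Draw independent white images $\xi_+,\xi_-$ and let $\mu_y=\kappa*\xi_y$. An image of class $y=\pm1$ is
$$x=\mu_y+\sigma z ,$$
where $z$ is white and $\sigma\ge0$ is a constant. The training set contains $m$ independent images from each class.

The *margin* of a classifier $f$ at an image $x$ of class $y$ is $\inf\{|\delta|:yf(x+\delta)<0\}$. Let $d=|\mu_+-\mu_-|$. Under the assumptions below, $d=(1+o(1))\sqrt{2n}$ with high probability. The Bayes-Optimal classifier is the perpendicular bisector of the two means, and its margin is $(1+o(1))\,d/2$ at almost all images.

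### 2.2 Networks and their optima

The network has $L\ge2$ convolutional layers with circular padding. Layer $j$ has $k_j\times k_j$ filters, stride $s_j$ and any number of channels:
$$x^j_c(p)=\rho\Big(\sum_{c'}\sum_{p'\in\{0,\dots,k_j-1\}^2}W^j_{cc'}(p')\,x^{j-1}_{c'}(s_jp+p')+\beta^j_c\Big),\qquad x^0=x .$$
Here $\rho$ is the ReLU, or a leaky ReLU with slope in $[0,1]$. The output layer is fully connected: $f(x)=\langle V,x^L\rangle+\beta^{L+1}$. Put
$$t_j=s_1\cdots s_j,\qquad s=t_{L-1},\qquad r=b+\sum_{j=1}^L(k_j-1)t_{j-1},$$
and assume that $t_L$ divides $N$. Without blur, $r$ is the side of the receptive field.

As usual, biases are not penalized. The *weight norm* is $|V|^2+\sum_j|W^j|^2$. Let $Q=|V|\prod_j|W^j|$. Rescaling the layers without changing $f$ reduces the weight norm to $(L+1)Q^{2/(L+1)}$ and no further, so minimizing the weight norm minimizes $Q$.

We call a network **optimal** if either of the following holds.

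- *Maximum margin.* It satisfies $y_if(x_i)\ge1$ on the training set, and its $Q$ is within a factor $1+o(1)$ of the smallest possible under these constraints.
- *Weight decay.* It is a non-constant global minimizer of the mean logistic loss plus any positive multiple of the weight norm.

### 2.3 Vulnerable and robust optima

All limits are as $n\to\infty$, with $\sigma$ and a constant $C_0$ fixed. We assume that:

- $s_j\le k_j\le C_0s_j$ for all $j$, $k_L\le C_0$, and $b\le s$;
- $\sigma=0$ or $m\to\infty$, and $m\le\exp\big(n/(s^2\log^3n)\big)$;
- one of the following two regimes holds:
  - **(i)** $L\le C_0\log n$ and $s\le n^{1/4}/\log^2n$;
  - **(ii)** $L\le C_0$, $b\le s_1$ and $s\cdot\max_jk_j\le\sqrt n/\log^2n$.

Regime (i) includes the type of network used by Richardson and Weiss, with $3\times3$ filters and regularly spaced stride-2 layers.

**Theorem 1: *Vulnerable* optimal CNN.** With probability $1-o(1)$ over the means and the training set, the following holds for every choice of widths and every optimal network $f$. There are two perturbations $\delta_+,\delta_-$ with
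$$|\delta_y|\le1.1\cdot\frac{\ell}{s}\cdot\frac d2$$
such that a $1-o(1)$ fraction of the images $x$ of class $y$ satisfy $yf(x)>0$ and $yf(x+\delta_y)<0$.

Thus the network generalizes, yet one fixed perturbation fools it on almost a whole class. The next theorem shows that the dependence on the stride is the right one.

**Theorem 2: *Matching* bounds.** In the setting of Theorem 1, the following hold at a $1-o(1)$ fraction of the images.

(a) The margin is at least $(1-o(1))\,d/(4r)$.

(b) If $k_j=s_j$ for all $j$, the last layer is $1\times1$, and $b=o(s)$, then the margin equals
$$(1+o(1))\cdot\frac{\ell}{s}\cdot\frac d2 .$$

With $3\times3$ filters and a bounded number of layers at each resolution, $r=O(s)$. For unblurred images the margin is then $\Theta(d/s)$, a loss of up to $n^{1/4}/\log^2n$. Larger strides lose more. Take $L-1$ layers of stride $k$ in regime (ii), with $k^L$ of order $\sqrt n/\log^2n$. The margin is then $O(n^{1/(2L)}\log^2n)$, while the Bayes-Optimal margin is about $\sqrt{n/2}$.

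Theorems 1 and 2 need both the convolutional architecture and the weight norm. Changing either one restores robustness, by the standard Lipschitz certificate.

**Theorem 3: *Robust* alternatives.** Let $\sigma=0$ and impose $yf(\mu_y)\ge1$ for $y=\pm1$. Each of the following has margin $d/2$ at both images:

(a) a fully connected network of any depth and smallest weight norm;

(b) a CNN as above, with at least $t_j^2$ channels in layer $j$, that minimizes the product of the operator norms of its linear maps.

The architecture in (b) can represent the Bayes-Optimal classifier on any bounded set.

## 3. Why Is the Optimal CNN Brittle?

This section is an informal guide to the proof.

At a fixed $Q$, the network does best by making the last feature maps of the two means as different as possible. The means are independent, so the squared difference per position is about twice the variance of the features. This remains true although the features are fitted to these same two images. Weight sharing turns one image into many samples, and the norm constraint limits overfitting at any width. Training therefore amounts to *maximizing feature variance at a given weight norm*.

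**Nonlinearity does not pay.** The gradient of a ReLU feature is dominated by that of a linear network with nonnegative filters. The Gaussian Poincaré inequality then bounds its variance by that of the best linear network. Only nearly linear functions come close to equality.

**Width does not pay.** Carrying $w$ uncorrelated channels increases the distance between the feature maps by a factor $\sqrt w$, once. It increases $Q$ by $\sqrt w$ in every layer that carries them. Only the last convolution can break even, which is why its stride is not counted in $s$.

**One channel sees few directions.** A single linear channel at stride $s$ makes $n/s^2$ measurements. For white images these capture a fraction $1/s^2$ of the squared distance between the means. The adversary changes this part of the image and leaves the rest alone.

The network is only known to be nearly linear on typical Gaussian inputs, and an adversarial image need not be typical. We therefore attack by *rotating* the measured part of one mean toward the other, which preserves its Gaussian law. The constant $1.1$ is the price of using a rotation.

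## 4. Related Work

Gradient flow on homogeneous networks approaches stationary points of the maximum-margin problem (Lyu and Li, 2020). Vardi et al. (2022) and Frei et al. (2023) proved that these points can be vulnerable in two-layer fully connected networks, even when robust networks exist. Their loss in margin is the square root of the number of nearly orthogonal examples or clusters, so it is only a constant for two clusters. We obtain a loss approaching $\sqrt n$ with two clusters, in deep networks. Their results cover all stationary points, whereas ours concern global optima.

The bias of *linear* CNNs is well studied (Gunasekar et al., 2018; Jagadeesan et al., 2022), and Faghri et al. (2021) and Ortega Caro et al. (2020) related it to adversarial examples. Our networks are nonlinear, and their near-linearity is part of what we prove.

The closest example is due to Singla et al. (2021). They separate an image of a black dot from one of a white dot, and show that the margin is of order $n^{-1/2}$ for shift-invariant linear classifiers and for a two-layer tangent kernel with global average pooling. There the loss is forced by invariance. Our networks have a fully connected output layer and can represent the robust classifier, but the regularizer does not select it.

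Weight decay is known to create low-rank bottlenecks in deep networks (Timor et al., 2023). Wen and Jacot (2024) showed, under conditions on the Jacobian, that most layers of a very deep CNN of nearly minimal norm keep few channels and frequencies. Our one-channel lemma is in this spirit. It holds from two convolutional layers on, and is precise enough to determine the margin.

Other explanations rely on random weights, either in untrained CNNs (Daniely and Mehalel, 2026) or in directions that training leaves near their initial values (Melamed et al., 2023). Initialization plays no role here. Xu et al. (2022) linked larger feature maps before average pooling to greater robustness, without analyzing the optimum of training. Controlling operator norms, as in Theorem 3, goes back to Szegedy et al. (2014) and Cisse et al. (2017).

## 5. Discussion

Richardson and Weiss identified two sources of adversarial examples: asymmetric data and suboptimal learning. Our results show that the second can lie in the objective itself. On perfectly symmetric data, an exact minimizer of the usual regularized loss gives up almost all of the available margin. Their broader proposal of explicit regularization remains viable, as Theorem 3(b) shows, but weight decay is the wrong regularizer for it.

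The theorems are asymptotic and concern Gaussian images with nonnegative correlations. They give no information when the correlation length is comparable to the stride, so we do not claim that they account for the particular experiment on faces. They do not cover pooling, normalization layers, skip connections or local minima. We also do not know whether the restriction $s\le n^{1/4}/\log^2 n$ can be removed for $3\times3$ filters.

## Appendix A. Proofs

### A.1 Notation and standard facts

Constants $C$ depend only on $C_0$ and $\sigma$. We write $\|\cdot\|$ for the Gaussian $L^2$ norm, and $e_i$ for independent random signs. Put
$$P=n/t_L^2,\qquad R=\lceil r/t_L\rceil,\qquad q=P/(4R^2).$$
Thus $P$ is the number of positions in the last layer. The assumptions give $t_L\le r\le CLs$ and $R\le CL$. They also give $r\le N$ for large $n$.

We use five standard facts. For F1, F3 and F4 see Ledoux and Talagrand (1991).

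**F1 (concentration).** An $A$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $\exp(-t^2/2A^2)$. The expected maximum of $J$ such functions exceeds their largest mean by at most $A\sqrt{2\log J}$. In particular $d=(1+o(1))\sqrt{2n}$ with high probability, since $\mathbb E d^2=2n$ and $d$ is $\sqrt2\ell$-Lipschitz.

**F2 (Hermite expansion).** Let $\psi$ be centered and Lipschitz. Put $g=\mathbb E\nabla\psi$ and $\psi^\circ=\psi-\langle g,\cdot\rangle$. Then
$$\|\psi\|^2=|g|^2+\|\psi^\circ\|^2,\qquad |g|^2+2\|\psi^\circ\|^2\le\mathbb E|\nabla\psi|^2 .$$
If $\xi'=t\xi+\sqrt{1-t^2}\,\xi''$ with $\xi,\xi''$ independent, then $\big|\mathbb E\psi(\xi)\psi(\xi')-t|g|^2\big|\le\|\psi^\circ\|^2$.

**F3 (symmetrization and contraction).** For i.i.d. $X_i$ and any constants $c_\phi$,
$$\mathbb E\sup_\phi\Big|\sum_ia_i(\phi(X_i)-\mathbb E\phi)\Big|\le2\,\mathbb E\sup_\phi\Big|\sum_ie_ia_i(\phi(X_i)-c_\phi)\Big| .$$
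Let $\pi$ be 1-Lipschitz with $\pi(0)=0$, let $T$ be bounded, and let $G$ be convex and increasing. Then
$$\mathbb E\,G\Big(\sup_{t\in T}\sum_ie_ia_i\pi(t_i)\Big)\le\mathbb E\,G\Big(\sup_{t\in T}\sum_ie_ia_it_i\Big).$$
For $G(t)=t$, the version with absolute values around the sums holds with a factor 2.

**F4 (Sudakov).** If $\mathbb E\sup_{g\in T}\langle g,Z\rangle\le A$ for a standard Gaussian $Z$, then $T$ contains an $\varepsilon$-net of size at most $\exp(CA^2/\varepsilon^2)$.

**F5 (Hajnal and Szemerédi, 1970).** A graph with all degrees less than $J$ can be partitioned into $J$ independent sets whose sizes differ by at most one.

### A.2 Features of norm-bounded networks

For a function $\phi$ of an image, let $\tau_p\phi(x)=\phi(x(\cdot+p))$. For a filter $w$ of layer $j$, let
$$w\star\phi=\sum_pw(p)\,\tau_{t_{j-1}p}\,\phi .$$
We identify an image $g$ with the function $\langle g,\cdot\rangle$. Let $\mathcal F_0$ consist of the single function $x\mapsto x(0)$, and define
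$$\mathcal H_j=\operatorname{conv}\{w\star\phi:\ |w|\le1,\ \phi\in\mathcal F_{j-1}\},\qquad \mathcal F_j=\{\rho(h+\beta):\ h\in\mathcal H_j,\ \beta\in\mathbb R\}.$$

Rescale a non-constant network so that $|W^j|=1$ for all $j$, and hence $|V|=Q$. By induction and the homogeneity of $\rho$, channel $c$ of layer $j$ at position $p$ is $\alpha^j_c\,\tau_{t_jp}\phi^j_c$ plus a constant. Here $\phi^j_c\in\mathcal F_j$ and
$$\alpha^j_c=\sum_{c'}|W^j_{cc'}|\,\alpha^{j-1}_{c'},\qquad \sum_c(\alpha_c^j)^2\le1, \tag{1}$$
where the inequality follows from Cauchy–Schwarz.

Let $\mathcal G_j$ be the convex hull of the linear functions $w_j\star\cdots\star w_1\star x(0)$ with nonnegative filters of norm at most 1. Taking later filters to be unit impulses shows that $\mathcal G_j\subset\mathcal G_L$. Let $\kappa^\top$ be the adjoint of the blur, and put
$$\Lambda=\max_{g\in\mathcal G_L}|\kappa^\top g| .$$
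By convexity, the maximum is attained at a linear feature $\phi^*$ with one unit-norm filter per layer.

Put $D_j=k_1\cdots k_j$. Constant filters give a $g$ for which $\kappa^\top g$ has sum $\ell D_L$ and is supported on $r^2$ pixels. Hence
$$\Lambda\ge\ell D_L/r. \tag{2}$$

We evaluate features at $\kappa*\xi+\sigma z$ and regard them as functions of the white pair $(\xi,z)$. A feature in $\mathcal F_L$ depends on an $r\times r$ window of this pair.

**Lemma A.1: Domination.** Every $\phi\in\mathcal F_j\cup\mathcal H_j$ is $\Lambda$-Lipschitz in $x$, $\Lambda$-Lipschitz in $\xi$ and $\sigma\Lambda$-Lipschitz in $z$.

**Proof:** By induction, replacing each filter by its entrywise absolute value, there is $g\in\mathcal G_j$ with
$$|\phi(x)-\phi(x')|\le\sum_pg(p)\,|x(p)-x'(p)| .$$
Since $\kappa\ge0$, the same holds in the variable $\xi$ with $\kappa^\top g$ in place of $g$. Finally $|g|\le|\kappa^\top g|\le\Lambda$, because $|\kappa|=1$ and all cross terms in $|\kappa^\top g|^2$ are nonnegative. $\square$

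For a class $\mathcal C$ of functions of a standard Gaussian vector, define
$$S(\mathcal C)=\sup_a\ \mathbb E\sup_{\phi\in\mathcal C}\Big|\sum_ia_i(\phi(X_i)-\mathbb E\phi)\Big| .$$
The $X_i$ are independent, and $a$ ranges over vectors with $|a|\le1$ and at most $n^2$ entries. This quantity is subadditive under sums of classes. By Jensen's inequality, it does not increase when $z$ is averaged out. Put $S=1+\max_jS(\mathcal F_j)/\Lambda$.

**Lemma A.2: Complexity.** In regime (i), $S\le Cr\log^{3/2}n$. In regime (ii), $S\le C(\max_jk_j+\sqrt{\log n})$. In both regimes,
$$S^2+\log m+\log n=o(q). \tag{3}$$

**Proof:** Write $\rho_\beta(t)=\rho(t+\beta)-\rho(\beta)$. It vanishes at $t=0$ and is 1-Lipschitz in each of $t$ and $\beta$. For $|t|\le B$ it is unchanged when $\beta$ is clipped to $[-B,B]$.

*Regime (i).* We use the exponential peeling argument of Golowich et al. (2018). Condition on the sampled images $x_i$, and let $B$ be their largest absolute pixel value. Then $\mathbb EB\le C\sqrt{\log n}$. Define
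$$\mathcal U_j=\{\tau_p(\phi-\phi(0))/D_j:\ \phi\in\mathcal F_j,\ p\text{ a pixel}\},\qquad Z_j=\sup_{u\in\mathcal U_j}\Big|\sum_ie_ia_iu(x_i)\Big| .$$
A filter of norm at most 1 has $|w|_1\le k_j$. So each element of $\mathcal U_j$ is $\rho_\beta(u)$ for some $u$ in the absolutely convex hull of $\mathcal U_{j-1}$. By induction, all these functions are bounded by $B$ on the sample.

Restrict $\beta$ to the $2n+1$ multiples of $B/n$ in $[-B,B]$. This changes $Z_j$ by at most $|a|_1B/n\le B$. A sum over this grid and over the two signs, followed by F3, gives
$$\mathbb E\exp(\zeta Z_j)\le(4n+2)\exp(\zeta B)\,\mathbb E\exp(\zeta Z_{j-1})$$
for every $\zeta>0$. Also $\mathbb E\exp(\zeta Z_0)\le2n\exp(\zeta^2B^2/2)$.

Taking $\zeta=(\log n)/B$ yields $\mathbb EZ_j\le CB\log n$. Symmetrization gives $S(\mathcal F_j)\le CD_j\log^{3/2}n$, and (2) gives the claim.

*Regime (ii).* Here we may lose a constant factor in each layer. The recursion below lengthens the vector $a$, but never beyond $n^4$ entries. This affects only the constant in front of $\sqrt{\log n}$.

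First consider the activation. Write $\bar h=h-\mathbb Eh$ and $B=\max_i\sup_{h\in\mathcal H_j}|\bar h(X_i)|$. By F1 and Lemma A.1,
$$\mathbb EB\le S(\mathcal H_j)+C\Lambda\sqrt{\log n}.$$
Up to constants, $\mathcal F_j$ consists of the functions $\rho_\beta(\bar h)$. Symmetrize, condition on the sample and restrict to $|\beta|\le B$. Apply contraction to $\rho(\bar h+\beta)$, and use $\mathbb E|\sum_ie_ia_i|\le1$ for the terms involving only $\beta$. This gives
$$S(\mathcal F_j)\le4S(\mathcal H_j)+6\,\mathbb EB\le10\,S(\mathcal H_j)+C\Lambda\sqrt{\log n}.$$

Next consider the convolution. The convex hull does not affect $S$. The supremum over $\phi$ of the centered sum for $w\star\phi$ is a seminorm in $w$. At the cost of a factor 2 we may therefore restrict $w$ to a $\frac12$-net of the unit sphere, of size at most $5^{k_j^2}$. By F1 and Lemma A.1, the maximum over this net adds at most $C\Lambda k_j$.

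Now fix $w$. If $j=1$, there is a single function, which contributes at most $C\Lambda$. If $j\ge2$, then $b\le s_1$ implies that features in $\mathcal F_{j-1}$ depend on windows of side at most $Jt_{j-1}$, for an integer $J\le C$. Split the offsets $p$ of $w$ into $J^2$ residue classes modulo $J$. Within a class the windows are disjoint, and the coefficients $a_iw(p)$ have norm at most 1. Each class therefore contributes at most $S(\mathcal F_{j-1})$, and
$$S(\mathcal H_j)\le C\,S(\mathcal F_{j-1})+C\Lambda k_j .$$
Iterating over the $L\le C_0$ layers gives the claim.

*Proof of (3).* In regime (i), $q\ge n/(Cs^2\log^2n)$ and $S^2\le Cs^2\log^5n$. In regime (ii), $q\ge n/(Cs^2)\ge\max_jk_j^2\log^4n/C$. In each case (3) follows from the assumed bounds on $s$ and $m$. $\square$

### A.3 One image behaves like the population

For a function $\psi$ of an $r\times r$ window, let $\psi[X]\in\mathbb R^P$ be its normalized feature map:
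$$\psi[X]_p=P^{-1/2}\,\tau_{t_Lp}\psi(X).$$

**Lemma A.3: Uniform convergence.** Let $X$ be a tuple of independent white images. Let $\mathcal C$ be a class of centered $C$-Lipschitz functions of an $r\times r$ window of $X$, with $S(\mathcal C)\le CS$. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for large $n$, with probability at least $1-\exp(-c_\varepsilon q)$,
$$\sup_{\psi\in\mathcal C}\Big|\,|\psi[X]|-\|\psi\|\,\Big|\le\varepsilon .$$

**Proof:** Each of the $P$ windows meets fewer than $4R^2$ others. By F5 they split into $4R^2$ groups of disjoint windows, each of size within 1 of $q$. The quantity $|\psi[X]|^2$ is a weighted average of the mean squares over the groups. By (3) and a union bound, it suffices to treat one group $X_1,\dots,X_M$.

The deviation
$$\sup_\psi\Big|\Big(\frac1M\sum_i\psi(X_i)^2\Big)^{1/2}-\|\psi\|\Big|$$
is $C/\sqrt M$-Lipschitz in the sample. By F1, it is enough to show that it is at most $\varepsilon/2$ with probability at least $\frac12$.

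Let $Y$ be the largest Euclidean norm of $\lceil\eta M\rceil$ of the values $\psi(X_i)$, maximized also over $\psi$. Take a $\frac12$-net of the unit sphere for each choice of indices. By F1,
$$\mathbb EY\le2S(\mathcal C)+C\sqrt{M\eta\log(15/\eta)} .$$
Since $S=o(\sqrt M)$, we can fix $\eta=\eta(\varepsilon)$ so that $Y\le\varepsilon\sqrt M/8$ with probability at least $\frac34$.

On this event, all but the $\lceil\eta M\rceil$ largest absolute values of any $\psi$ are at most $\eta^{-1/2}$. Clipping $\psi$ at a level $T\ge\eta^{-1/2}$ therefore changes its root mean square by at most $\varepsilon/8$. It changes $\|\psi\|$ by at most $\|\psi^2\|/T\le C/T$, which is at most $\varepsilon/8$ for a suitable $T=T(\varepsilon)$.

Finally, $\min(t^2,T^2)$ is $2T$-Lipschitz in $t$. By F3,
$$\mathbb E\sup_\psi\Big|\frac1M\sum_i\min(\psi(X_i)^2,T^2)-\mathbb E\min(\psi^2,T^2)\Big|\le\frac{8T\,S(\mathcal C)}{\sqrt M}\to0 .$$
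Markov's inequality completes the proof. $\square$

Split each feature $\phi$ into a signal part and a noise part:
$$\psi_\phi(\xi)=\frac{\mathbb E_z\phi-\mathbb E\phi}{\Lambda},\qquad \nu_\phi(\xi,z)=\frac{\phi-\mathbb E_z\phi}{\Lambda}.$$
By Lemma A.1, $\psi_\phi$ is 1-Lipschitz and $\nu_\phi$ is $C$-Lipschitz. Also $\mathbb E_z\nu_\phi=0$, and $\|\nu_\phi\|\le\sigma$ by F2. Let $g_\phi=\mathbb E\nabla\psi_\phi$, so that $|g_\phi|\le1$.

**Lemma A.4: Few linear parts.** The set $\{g_\phi:\phi\in\mathcal F_{L-1}\}$ contains an $\varepsilon$-net $\mathcal N$ of size at most $\exp(CS^2/\varepsilon^2)$.

**Proof:** Take $n^2$ independent white images $\xi_i$. Then $Z=n^{-1}\sum_i\xi_i$ is white. For $\psi=\psi_\phi$ and an independent white image $Y$,
$$\mathbb E\Big[\frac1n\sum_i\psi(\xi_i)\ \Big|\ Z\Big]=n\,\mathbb E_Y\,\psi\Big(\frac Zn+\sqrt{1-n^{-2}}\;Y\Big).$$
Replacing the square root by 1 changes the right side by at most 1.

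The function $x\mapsto\mathbb E_Y\psi(x+Y)$ vanishes at 0 and has gradient $g_\phi$ there. Its Hessian $\mathbb E[\nabla\psi(x+Y)Y^\top]$ has operator norm at most 1. So the right side is within $1+|Z|^2/(2n)$ of $\langle g_\phi,Z\rangle$. Jensen's inequality gives $\mathbb E\sup_\phi\langle g_\phi,Z\rangle\le S+2$, and F4 applies. $\square$

### A.4 Proof of Theorem 1 – *Vulnerable* optimal CNN

**The good event.** Let $\theta_0=\arccos0.7$. For $\theta\in\{\theta_0,\pi/2\}$ put
$$\xi_y^\theta=\cos\theta\,\xi_y+\sin\theta\,\xi_{-y}.$$
For $g\in\mathcal N$, let $\Pi_g$ be the orthogonal projection onto the span of the translates of $g$ by multiples of $s$. Its rank is at most $n/s^2$. Define
$$\xi_y^{\theta,g}=(I-\Pi_g)\xi_y+\Pi_g\xi_y^\theta .$$
The net $\mathcal N$ does not depend on the data, so each $\xi_y^\theta$ and each $\xi_y^{\theta,g}$ is white.

Write the training images as $x_i=\mu_{y_i}+\sigma z_i$. Consider the following three conditions.

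- **E1.** For every $\phi\in\mathcal F_L\cup\{\phi^*\}$, all inner products among the vectors $\psi_\phi[\xi_y]$, $\psi_\phi[\xi^\theta_y]$ and $\nu_\phi[\xi_{y_i},z_i]$, including their squared norms, are within $\varepsilon$ of their expectations.
- **E2.** For every $g\in\mathcal N$, $\phi\in\mathcal F_L$ and $|w|\le1$, the residual $\Delta=\psi_\phi-w\star g$ satisfies $|\Delta[\xi]|\le\|\Delta\|+\varepsilon$ at $\xi=\xi_y^\theta$ and at $\xi=\xi_y^{\theta,g}$.
- **E3.** For every $g\in\mathcal N$, $\ |\xi_y^{\theta,g}-\xi_y|\le(1+\varepsilon)\sqrt{2-2\cos\theta}\,\sqrt n/s$.

For E1, apply Lemma A.3 to the sum and the difference of each pair, and polarize. There are $O(m^2)$ pairs, and each involves at most four independent white images.

For E2, apply Lemma A.3 once for each $g$, $y$, $\theta$ and choice of $\xi$. The linear functions $w\star g$ have Lipschitz constant and complexity at most $k_L\le C_0$.

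For E3, apply F1 to $\xi_y^{\theta,g}-\xi_y$, which is Gaussian with covariance $(2-2\cos\theta)\Pi_g$.

By (3), Lemma A.4 and a union bound, all three conditions hold with probability $1-o(1)$ for each fixed $\varepsilon$. They therefore hold with probability $1-o(1)$ for some sequence $\varepsilon=\varepsilon_n\to0$. We work on this event from now on, and also assume $d=(1+o(1))\sqrt{2n}$. The event does not depend on the widths, and all $o(1)$ terms below are uniform over networks.

**The network in these coordinates.** Let $f$ be optimal. Write $\alpha_c,\psi_c,\nu_c$ for the coefficients (1) and the signal and noise parts of its last layer. Put
$$\Phi(\xi)=(\alpha_c\psi_c[\xi])_c,\qquad \Xi(\xi,z)=(\alpha_c\nu_c[\xi,z])_c,\qquad v=V/|V|,\qquad \lambda=Q\Lambda\sqrt P .$$
Then, for some constant $\beta$,
$$f(\kappa*\xi+\sigma z)=\beta+\lambda\,\langle v,\ \Phi(\xi)+\Xi(\xi,z)\rangle. \tag{4}$$

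Let $g_c=\alpha_c\mathbb E\nabla\psi_c$. The linear and nonlinear parts of the variance are
$$K_1=\sum_c|g_c|^2,\qquad K_2=\sum_c\alpha_c^2\|\psi_c^\circ\|^2 .$$
By F2 and (1),
$$K_1+2K_2\le1. \tag{5}$$

Put $\gamma=1/\sqrt2$.

**Lemma A.5: Optimal networks are nearly linear.** We have $K_1=1-o(1)$, $K_2=o(1)$ and $\beta=o(\lambda)$. Moreover, for $\theta\in\{0,\theta_0,\pi/2\}$,
$$\langle v,\Phi(\xi^\theta_y)\rangle=y\gamma(\cos\theta-\sin\theta)+o(1). \tag{6}$$

**Proof:** Put $u=\frac12(\Phi(\xi_+)-\Phi(\xi_-))$ and $\Xi_i=\Xi(\xi_{y_i},z_i)$. Sum E1 over the channels with weights $\alpha_c^2$. This gives
$$|u|^2=\tfrac12(K_1+K_2)+o(1),\qquad \langle\Xi_i,\Phi(\xi_\pm)\rangle=o(1).$$
It also gives $|\Xi_i|^2\le\sigma^2+o(1)$, and $\langle\Xi_i,\Xi_{i'}\rangle=o(1)$ for $i\ne i'$. Since $\sigma^2/m\to0$, the average of the vectors $y_i\Xi_i$ has norm $o(1)$. By (4),
$$\frac1{2m}\sum_iy_if(x_i)=\lambda\big(\langle v,u\rangle+o(1)\big). \tag{7}$$

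We compare $f$ with the one-channel linear network that computes $\phi^*$. With large enough biases, the CNN reproduces it on the training set. It has $K_1=1$ and $K_2=0$. Choose its $v$ parallel to its $u$, and its $\beta$ equal to zero. By E1, at any scale $\lambda'$ it satisfies $y_if(x_i)=\lambda'(\gamma+o(1))$ for all $i$.

In the maximum-margin case, this comparison gives $\lambda\le(1+o(1))/\gamma$, while the left side of (7) is at least 1.

In the weight-decay case, take $\lambda'=\lambda$ and balance the norms of the competitor's layers. Its penalty is then at most that of $f$, so its loss is at least that of $f$. The logistic loss is convex and strictly decreasing. Jensen's inequality therefore shows that the left side of (7) is at least $\lambda(\gamma-o(1))$.

In both cases $\langle v,u\rangle\ge\gamma-o(1)$. Hence $K_1+K_2\ge1-o(1)$. Together with (5), this gives $K_2=o(1)$ and $K_1=1-o(1)$. It follows that $|u|=\gamma+o(1)$ and $|v-u/\gamma|=o(1)$.

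By E1 and F2,
$$\langle\Phi(\xi_y),\Phi(\xi_y^\theta)\rangle=\cos\theta+o(1),\qquad \langle\Phi(\xi_{-y}),\Phi(\xi_y^\theta)\rangle=\sin\theta+o(1).$$
Since $1/(2\gamma)=\gamma$, this proves (6).

We also obtain $\langle v,\Xi_i\rangle=o(1)$, and so, uniformly in $i$,
$$y_if(x_i)=y_i\beta+\lambda(\gamma+o(1)).$$
In the maximum-margin case, the constraints give $|\beta|\le\lambda(\gamma+o(1))-1$. With the upper bound on $\lambda$, this shows $\lambda=1/\gamma+o(1)$ and $\beta=o(\lambda)$.

In the weight-decay case, stationarity in the output bias says that the derivatives of the loss have equal sums over the two classes. The derivative is strictly increasing and the classes have equal size. So the values $y_if(x_i)$ in one class cannot all exceed those in the other, which again forces $\beta=o(\lambda)$. $\square$

**Lemma A.6: Optimal networks use one channel.** There are a single $g\in\mathcal N$ and filters $w_c$ with $|w_c|\le1$ such that
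$$\sum_c\alpha_c^2\,\|\psi_c-w_c\star g\|^2=o(1).$$

**Proof:** Write $\alpha'_{c'}$ and $\phi'_{c'}$ for the coefficients and features of layer $L-1$. Write $W^L_{cc'}=\omega_{cc'}w_{cc'}$ with $\omega_{cc'}\ge0$ and $|w_{cc'}|=1$, so that $\sum\omega_{cc'}^2=1$. Put $h_{cc'}=w_{cc'}\star\phi'_{c'}\in\mathcal H_L$. Up to a constant, the pre-activation of channel $c$ is $\sum_{c'}\omega_{cc'}\alpha'_{c'}h_{cc'}$.

Let $\rho'_c\in[0,1]$ be the slope of $\rho$ at this pre-activation. The chain rule, valid almost everywhere, gives
$$g_c=\sum_{c'}\omega_{cc'}\alpha'_{c'}\,a_{cc'},\qquad a_{cc'}=\mathbb E[\rho'_c\,\nabla_\xi h_{cc'}]/\Lambda .$$
By Lemma A.1, $|a_{cc'}|\le1$. By Cauchy–Schwarz,
$$K_1=\sum_{c,c'}\omega_{cc'}\alpha'_{c'}\langle g_c,a_{cc'}\rangle\le\Big(\sum_{c'}(\alpha'_{c'})^2\sum_c\langle g_c,a_{cc'}\rangle_+^2\Big)^{1/2}.$$
By (1), some index $c'$ therefore satisfies $\sum_c\langle g_c,a_{cc'}\rangle_+^2\ge K_1^2$. Fix this $c'$ and let $g'=g_{\phi'_{c'}}$.

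For $g_c\ne0$, put $\hat g_c=g_c/|g_c|$ and $\chi_c=\langle\hat g_c,a_{cc'}\rangle_+\in[0,1]$. Then
$$\sum_c|g_c|^2(1-\chi_c)\le\sum_c|g_c|^2(1-\chi_c^2)\le K_1-K_1^2=o(1).$$

We now remove the factor $\rho_c'$. The random variable $A=\langle\hat g_c,\nabla_\xi h_{cc'}\rangle/\Lambda$ lies in $[-1,1]$, so $A\ge2A_+-1$. Also $\mathbb EA_+\ge\chi_c$. Thus $\mathbb EA\ge2\chi_c-1$. The vector $\mathbb E\nabla_\xi h_{cc'}/\Lambda$ equals $w_{cc'}\star g'$ and has norm at most 1. Hence
$$|\hat g_c-w_{cc'}\star g'|^2\le2-2\,\mathbb EA\le4(1-\chi_c).$$

Set $w_c=(|g_c|/\alpha_c)\,w_{cc'}$, or $w_c=0$ if $g_c=0$. Then $|w_c|\le1$ and
$$\sum_c|g_c-\alpha_c\,w_c\star g'|^2=o(1).$$
Replacing $g'$ by the nearest $g\in\mathcal N$ moves each $w_c\star g'$ by at most $k_L\varepsilon$. The nonlinear parts contribute $K_2=o(1)$. $\square$

**The attack.** Take $g$ from Lemma A.6. The feature map $(w_c\star g)[\xi]$ depends only on $\Pi_g\xi$, and $\Pi_g\xi_y^{\theta,g}=\Pi_g\xi_y^\theta$. By E2 and Lemma A.6,
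$$|\Phi(\xi_y^{\theta,g})-\Phi(\xi_y^\theta)|=o(1). \tag{8}$$

Define $\delta_y^\theta=\kappa*(\xi_y^{\theta,g}-\xi_y)$ and $\delta_y^0=0$. The blur has operator norm at most $\ell$, so E3 gives
$$|\delta_y^\theta|\le(1+o(1))\cdot2\sqrt{1-\cos\theta}\cdot\frac\ell s\cdot\frac d2. \tag{9}$$
Since $\mathbb E_z\Xi=0$, equations (4), (6) and (8) give
$$\mathbb E_zf(\mu_y+\delta_y^\theta+\sigma z)=y\lambda\gamma(\cos\theta-\sin\theta)+o(\lambda).$$

It remains to handle the noise of a test image. Each pixel lies in at most $R^2$ windows of the last layer. By Lemma A.1 and (1),
$$\operatorname{Lip}(f)\le Q\Lambda R=\lambda R/\sqrt P=o(\lambda). \tag{10}$$
By F1, $f$ is within $o(\lambda)$ of its mean over $z$ with probability $1-o(1)$. So a $1-o(1)$ fraction of the images $x$ of class $y$ satisfy
$$y\,f(x+\delta_y^\theta)=\lambda\big(\gamma(\cos\theta-\sin\theta)+o(1)\big),\qquad\theta\in\{0,\theta_0,\pi/2\}. \tag{11}$$

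At $\theta=0$ this is positive. At $\theta_0$ it is negative, because $\sin\theta_0=\sqrt{0.51}>0.7$. Since $2\sqrt{0.3}<1.1$, the perturbations $\delta_y=\delta_y^{\theta_0}$ have the required norm by (9). $\square$

### A.5 Proof of Theorem 2 – *Matching* bounds

**Proof:** (a) By (10), and (11) at $\theta=0$, the margin is at least
$$(1-o(1))\,\frac{\gamma\sqrt P}{R}=(1-o(1))\,\frac{d}{2t_LR}.$$
The claim follows from $t_LR\le r+t_L\le2r$.

(b) When filters do not overlap, the operator norm of each layer is at most its Frobenius norm. So $f$ is $Q$-Lipschitz. Here $D_L=t_L=s$ and $r=s+b-1$, so (2) gives $\Lambda\ge(1-o(1))\ell$. Put $d_0=\ell d/(2s)$. Then
$$\lambda\gamma/Q=\Lambda\gamma\sqrt P\ge(1-o(1))\,d_0 .$$
By (11) at $\theta=0$, the margin at $x$ is at least $(1-o(1))d_0$.

By (11) at $\theta=\pi/2$, the function $yf$ is negative on a ball of radius $(1-o(1))d_0$ around $x+\delta_y^{\pi/2}$. By (9), the center of this ball is within $(2+o(1))d_0$ of $x$. The margin is therefore at most $(1+o(1))d_0$. $\square$

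### A.6 Proof of Theorem 3 – *Robust* alternatives

**Proof:** The Bayes-Optimal function
$$f_0(x)=\frac2{d^2}\Big\langle\mu_+-\mu_-,\ x-\frac{\mu_++\mu_-}2\Big\rangle$$
satisfies the constraints, and its gradient has norm $2/d$. On a bounded set, large biases make all activations linear.

A fully connected network then computes $f_0$ with one unit per layer and $Q=2/d$. In the CNN, let layer $j$ move each $s_j\times s_j$ block into separate channels. This uses $t_j^2$ channels and has operator norm 1. The output layer then computes $f_0$ with norm $2/d$.

In both (a) and (b), the minimized product of norms is thus at most $2/d$, and it bounds the Lipschitz constant of the minimizer. Since $yf(\mu_y)\ge1$, we have $yf>0$ on the open ball of radius $d/2$ around $\mu_y$. The two balls touch, so both margins equal $d/2$. $\square$
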